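\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\inn}[2]{\langle #1,#2\rangle}

\title{Sharp affine inequalities for the R\'enyi entropies of marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a R\'enyi entropy analogue of the isoperimetric inequality for affine quermassintegrals. It bounds from below an affine invariant mean of the order-$r$ entropies of the $k$-dimensional marginals of a random vector in $\R^n$. We find the best constant for every $k$ when $1<r\le n+1$, and for every $1<r<\infty$ when $k=1$. In these ranges this gives the exact norms in the affine invariant mixed-norm estimates of Christ for plane transforms and of Oberlin and Stein for the Radon transform. For $1<r\le n+1$ we also determine all extremal functions, and we deduce the weaker, Euclidean inequality conjectured by Baernstein and Loss. A conditioning argument extends the inequality to random matrices.
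\end{abstract}

\section{Introduction}

Many inequalities for the volume of convex bodies have counterparts for entropy, in which sums of independent vectors replace Minkowski sums and marginals replace projections \cite{CC,DCT}. Fradelizi, Gavalakis and Rapaport \cite{FGR} recently added Bergstr\"om's inequality to this list. They showed that the quotient of entropy powers
\begin{equation}\label{quotient}
\frac{N(X)^n}{N_{n-1}(P_{\theta^\perp}X)^{n-1}}
\end{equation}
is superadditive, and they used it to refine the isoperimetric inequality for entropy by means of one marginal.

In convex geometry, the strongest isoperimetric statements involve all projections of a given dimension and are affine invariant. We recall the following theorem of Milman and Yehudayoff, which was conjectured by Lutwak. Here $\omega_d$ is the volume of the unit ball of $\R^d$.

\begin{theorem}\cite{MY}\label{MYthm}
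Let $K$ be a convex body in $\R^n$ and $1\le k\le n-1$. Then
\[
\int_{G_{n,k}}\Bigl(\frac{|P_EK|}{\omega_k}\Bigr)^{-n}dE\le\Bigl(\frac{|K|}{\omega_n}\Bigr)^{-k},
\]
with equality if and only if $K$ is an ellipsoid.
\end{theorem}

For $k=n-1$ this is Petty's projection inequality. For $k=1$ and symmetric $K$ it is the Blaschke--Santal\'o inequality.

An inequality of the same shape, with an unspecified constant, is classical in harmonic analysis. For a function $f\ge0$ on $\R^n$, let
\[
f_E(y)=\int_{E^\perp}f(y+z)\,dz,\qquad y\in E,
\]
be its marginal on $E$. Thus $(E,y)\mapsto f_E(y)$ is the $(n-k)$-plane transform of $f$. For a real parameter $\nu>n$, put
\begin{equation}\label{exponents}
p=\frac{\nu}{\nu-k},\qquad r=\frac{\nu}{\nu-n}.
\end{equation}
The order $r$ runs through $(1,\infty)$, and $r\le n+1$ exactly when $\nu\ge n+1$.

\begin{theorem}\cite{OS,Christ84}\label{finite}
Let $1\le k\le n-1$. If $\nu\ge n+1$, or if $k=1$ and $\nu>n$, there is a finite constant $C$ such that for all $f\ge0$,
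\begin{equation}\label{mixed}
\Bigl(\int_{G_{n,k}}\|f_E\|_r^{\nu}\,dE\Bigr)^{1/\nu}\le C\|f\|_p .
\end{equation}
\end{theorem}

The case $k=1$ is due to Oberlin and Stein, and the case $\nu\ge n+1$ to Christ; see also Drury \cite{Drury}.

The question behind the present paper is whether \eqref{mixed} has a sharp form that plays the role of Theorem \ref{MYthm} for entropy. We find the best constant in both ranges of Theorem \ref{finite}. Let
\[
Z_d(t)=\int_{\R^d}(1+|x|^2)^{-t/2}dx=\pi^{d/2}\,\frac{\Gamma(\frac{t-d}{2})}{\Gamma(\frac t2)},\qquad t>d.
\]
In terms of R\'enyi entropies, Theorems \ref{main} and \ref{radon} below say that, if $\nu\ge n+1$ or if $k=1$ and $\nu>n$, then every random vector $X$ with a density in $L^p(\R^n)$ satisfies
\begin{equation}\label{entropic}
\int_{G_{n,k}}\Bigl(\frac{e^{h_r(P_EX)}}{Z_k(\nu)}\Bigr)^{-n}dE\le\Bigl(\frac{e^{h_p(X)}}{Z_n(\nu)}\Bigr)^{-k}.
\end{equation}
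The role of the ellipsoids is taken by the affine images of $(1+|x|^2)^{-(\nu-k)/2}$. For $\nu\ge n+1$ we show that their multiples are the only extremal functions in \eqref{mixed}, and that almost extremal functions are close to them.

The published sharp results that we know of concern isolated exponents. For $\nu=n+1$, where the norm in \eqref{mixed} is not mixed, the constant is due to Christ \cite{Christ14} and Drouot \cite{Drouot}, and the equality case to Christ \cite{Christ14} and Flock \cite{Flock}. These proofs use symmetrization and a projective invariance that is special to that exponent. The case $r=2$, $k=n-1$ is one of the affine Hardy--Littlewood--Sobolev inequalities of Haddad and Ludwig \cite{HL}. Affine inequalities for other functionals of marginals appear in \cite{LYZ,DPP}.

Baernstein and Loss \cite{BL} conjectured the best constant, for $1<r\le n+1$, in the inequality obtained from \eqref{mixed} by lowering the outer exponent from $\nu$ to $r$. That inequality is related to \eqref{mixed} as the classical isoperimetric inequality is related to Petty's, and it follows from our result by Jensen's inequality (Corollary \ref{BLcor}).

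For $\nu\ge n+1$ our proof follows the strategy of Frank and Lieb \cite{FL} for the Hardy--Littlewood--Sobolev inequality: normalize a center of mass, then sum the second variation over a family of test functions. Our test functions are the entries of a random projection in $\R^{n+1}$. They are bounded, so we can work with almost extremal functions and need no existence theorem. For $k=1$ and $n<\nu<n+1$ one term of the second variation has the wrong sign. There we adapt Busemann's proof of his intersection inequality \cite{Busemann}. We do not treat orders $r<1$, nor $r>n+1$ when $k\ge2$. For $k=n-1$ the latter range contains the Kakeya problem.

Finally, in Section \ref{matrixsec} we extend the inequality to random matrices by conditioning on columns, in the spirit of the conditioning in \cite{FGR}. This yields the norm of the Radon transform between Grassmannians conjectured by Rubin \cite{Rubin}, and from it an entropic version of Maclaurin's inequality.

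\vspace{0.5cm}

{\bf Notation.} We write $dE$ for the invariant probability measure on the Grassmannian $G_{n,k}$, $\sigma$ for the uniform probability measure on $S^{n-1}$, and $P_E$ for the orthogonal projection onto $E$. Matrices carry the Hilbert--Schmidt inner product and norm. The conjugate of an exponent $q$ is $q'$. All functions are Borel. The standard facts that we use are collected in the appendix.

\section{R\'enyi entropy inequalities}

The R\'enyi entropy of order $\alpha>1$ of a random vector $X$ with density $f$ is $h_\alpha(X)=-\alpha'\log\|f\|_\alpha$. We fix $1\le k\le n-1$ and $\nu>n$, and we let $p,r$ be as in \eqref{exponents}, so that $p'=\nu/k$ and $r'=\nu/n$. Set
\[
\A(f)=\Bigl(\int_{G_{n,k}}\|f_E\|_r^\nu\,dE\Bigr)^{1/\nu},\qquad
c(\nu)=\frac{Z_n(\nu)^k}{Z_k(\nu)^n},\qquad
s(x)=(1+|x|^2)^{-\frac{\nu-k}{2}},
\]
and let $C$ be the best constant in \eqref{mixed}. Inequality \eqref{entropic} reads $\A(f)^\nu\le c(\nu)\|f\|_p^\nu$. By \eqref{studentratio} this is an equality for $f=s$, so $C^\nu\ge c(\nu)$.

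We will use the dual form of \eqref{mixed}. For a function $g\ge0$ of pairs $(E,y)$ with $y\in E$, let
\[
u_g(x)=\int g(E,P_Ex)\,dE,\qquad \|g\|_*=\Bigl(\int\|g(E,\cdot)\|_{r'}^{\nu'}\,dE\Bigr)^{1/\nu'}.
\]
Fubini's theorem and H\"older's inequality give
\begin{equation}\label{duality}
\int fu_g\,dx=\iint f_E(y)g(E,y)\,dy\,dE\le\A(f)\|g\|_*.
\end{equation}
If $0<\A(f)<\infty$, there is equality for
\[
g_f(E,y)=\A(f)^{1-\nu}\|f_E\|_r^{\nu-r}f_E(y)^{r-1},
\]
and $\|g_f\|_*=1$. Hence $C$ is also the best constant in $\|u_g\|_{p'}\le C\|g\|_*$.

Until the end of the proof of Theorem \ref{main} we assume that $\nu\ge n+1$, so that $C<\infty$. To a nonzero $f\ge0$ in $L^p$ we attach a random pair $(W,E)$ in $\R^n\times G_{n,k}$ with density
\[
f(x)\,g_f(E,P_Ex)/\A(f),
\]
and we put $Y=P_EW$. The density of $E$ is then proportional to $\|f_E\|_r^\nu$, and so to $\|g_f(E,\cdot)\|_{r'}^{\nu'}$. Given $E$, the density of $Y$ is proportional to $f_E^r$, and so to $g_f(E,\cdot)^{r'}$.

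Consider the following subspaces of $\R^{n+1}$, of dimensions $k$ and $n$:
\[
L(E,y)=\{(v,\inn vy):v\in E\},\qquad H_x=\{(v,\inn vx):v\in\R^n\}.
\]
We write $L=L(E,Y)$ and $\Pi=P_L$. The proof rests on the two inclusions
\begin{equation}\label{inclusions}
L\subset H_W,\qquad L\subset E\times\R .
\end{equation}

\begin{definition}
Let $a=\frac{k(\nu-1)}{n\nu}$, and let $\Sigma$ be the diagonal matrix of size $n+1$ with entries $a,\dots,a,\frac k\nu$. We call $f$ \emph{balanced} if $\Ex\Pi=\Sigma$.
\end{definition}

Our first lemma is a version of the isotropic position for random subspaces, obtained by a minimization as in Tyler \cite{Tyler}.

\begin{lemma}\label{position}
Let $f\ge0$ be a nonzero function in $L^p$. The ratio $\A(f)/\|f\|_p$ does not change when $f$ is composed with an invertible affine map, and some such composition is balanced.
\end{lemma}

\begin{proof}
Let $\tilde f(Tx+z)=f(x)/|\det T|$. For $\tilde E\in G_{n,k}$ put $E=T^T\tilde E$, and let $\tau$ be the Jacobian of $T^T$ restricted to $\tilde E$. The map $y\mapsto\tilde y=P_{\tilde E}(Ty+z)$ from $E$ to $\tilde E$ also has Jacobian $\tau$, and $\tilde f_{\tilde E}(\tilde y)=f_E(y)/\tau$. Hence
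\[
\|\tilde f_{\tilde E}\|_r^\nu=\tau^{-n}\|f_E\|_r^\nu,\qquad \|\tilde f\|_p^\nu=|\det T|^{-k}\|f\|_p^\nu .
\]
By \eqref{jacobian} the ratio is invariant, and the pair $(\tilde E,\tilde Y)$ attached to $\tilde f$ is distributed as the image of $(E,Y)$. Moreover $L(\tilde E,\tilde y)=M L(E,y)$, where
\[
M(v,t)=\bigl(T^{-T}v,\ t+\inn{T^{-T}v}{z}\bigr).
\]
Write $e=e_{n+1}$, so that $Me=e$. Completing the square shows that every positive definite $Q$ with $\inn{Qe}e=1$ equals $M^TM$ for some choice of $T$ and $z$.

Let $b=a-\frac k\nu$, which is nonnegative since $\nu\ge n+1$. On positive definite matrices consider the continuous function
\[
\Psi(Q)=\Ex\log\det(Q|_L)+b\log\inn{Qe}e-a\log\det Q,
\]
where $Q|_L$ is the matrix of the quadratic form $Q$ in an orthonormal basis of $L$. Since $k+b=a(n+1)$, the function $\Psi$ is invariant under scaling. We claim that it attains its minimum.

Scale $Q$ so that the logarithms of its eigenvalues are $\ell_1\ge\dots\ge\ell_{n+1}=0$. Let $V$ be spanned by the first $k$ eigenvectors, and let $\cos(L,V)$ be the Jacobian of $P_V:L\to V$. Then $\inn{Qe}e\ge1$ and, by the Cauchy--Binet formula,
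\[
\det(Q|_L)\ge\max\bigl\{1,\ \exp(\ell_1+\dots+\ell_k)\cos^2(L,V)\bigr\}.
\]
The law of $L$ is absolutely continuous on $G_{n+1,k}$, so $\cos(L,V)>0$ almost surely for each $V$. By compactness, for every $\varepsilon\in(0,1)$ there is $\delta\in(0,1)$ with $\mathbb P(\cos^2(L,V)<\delta)\le\varepsilon$ for all $V$. Therefore
\[
\Psi(Q)\ge(1-\varepsilon)\sum_{i\le k}\ell_i-a\sum_{i\le n}\ell_i+\log\delta
\ge\Bigl((1-\varepsilon)\frac kn-a\Bigr)\sum_{i\le n}\ell_i+\log\delta .
\]
As $a<k/n$, the last coefficient is positive for small $\varepsilon$, and the claim follows.

Take a minimizer of the form $M^TM$. For symmetric $B$, the derivative of $\Psi(M^T(I+tB)M)$ at $t=0$ is
\[
\Ex\tr(BP_{ML})+b\inn{Be}e-a\tr B .
\]
It vanishes for all $B$, so $\Ex P_{ML}=aI-b\,ee^T=\Sigma$. The corresponding $\tilde f$ is balanced, and so are its positive multiples.
\end{proof}

The next lemma is the main step. It says that for an almost extremal balanced function, the subspace $L$ is almost isotropic inside $H_W$, conditionally on $W$.

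\begin{lemma}\label{second}
Let $f_i$ be balanced functions with $\|f_i\|_p=1$ and $\A(f_i)\to C$. Let $W_i,\Pi_i$ be attached to $f_i$, and let $u_i=u_{g_{f_i}}$. Then the density of $W_i$ and the functions $f_i^p$ and $(u_i/C)^{p'}$ differ from one another by $o(1)$ in $L^1$, and
\[
\eta_i:=\Ex\Bigl|\Ex[\Pi_i\mid W_i]-\frac knP_{H_{W_i}}\Bigr|^2\longrightarrow0 .
\]
\end{lemma}

\begin{proof}
We drop the index $i$ and write $g=g_f$. Both $u/C$ and $f^{p-1}$ lie in the unit ball of $L^{p'}$, and the integral of their sum against $f$ tends to $2$. By uniform convexity, $\|u/C-f^{p-1}\|_{p'}\to0$. Since $W$ has density $fu/\A(f)$, the first assertion follows.

Let $\psi(x)$ and $\phi(E,y)$ be functions bounded independently of $i$, and put
\[
F(t)=\log\Ex e^{t(\psi(W)+\phi(E,Y))}-\log\|fe^{t\psi}\|_p-\log\|ge^{t\phi}\|_* .
\]
Then $F(0)=0$, and $F(t)\le\log(C/\A(f))=o(1)$ by \eqref{duality}. Moreover,
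\[
\log\|ge^{t\phi}\|_*=\frac1{\nu'}\log\Ex\exp\Bigl(\frac{\nu'}{r'}\log\Ex[e^{tr'\phi}\mid E]\Bigr).
\]
So $F$ is built from logarithmic Laplace transforms of bounded variables, and $|F'''|\le c_0$ on $[-1,1]$ with $c_0$ independent of $i$. Taylor's formula for $F(t)+F(-t)$ gives $F''(0)\le o(1)\,t^{-2}+c_0t$ for each $t\in(0,1]$. Hence $F''(0)\le o(1)$. By the first assertion, the variance of $\psi$ under $f^p$ is $\Var\psi(W)+o(1)$. Computing $F''(0)$, we obtain
\[
\Var(\psi+\phi)-p\Var\psi-r'\,\Ex\Var(\phi\mid E)-\nu'\Var\Ex[\phi\mid E]\le o(1).
\]
With $\psi=(p'-1)\Ex[\phi\mid W]$, and since $(p-1)(p'-1)=1$, this becomes
\begin{equation}\label{stability}
(p'-1)\Var\Ex[\phi\mid W]+(r'-\nu')\Var\Ex[\phi\mid E]-(r'-1)\Var\phi\le o(1).
\end{equation}

We sum \eqref{stability} over the entries $\phi$ of $\Pi$. Put
\[
\Lambda=\frac{k^2}{n}-|\Sigma|^2=\frac{k^2(2\nu-n-1)}{n\nu^2}.
\]
Since $|\Pi|^2=k$ and $\Ex\Pi=\Sigma$,
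\[
\sum_\phi\Var\phi=\frac{k(n-k)}n+\Lambda .
\]
The first inclusion in \eqref{inclusions} gives $\inn{\Pi}{P_{H_W}}=k$, while $|P_{H_W}|^2=n$. Expanding the square in the definition of $\eta$, we find
\[
\sum_\phi\Var\Ex[\phi\mid W]=\eta+\Lambda .
\]
Next let $D_E$ be the block diagonal matrix with blocks $\frac{\nu-1}\nu P_E$ and $\frac k\nu$. By the second inclusion, and since $\Ex\Pi_{n+1,n+1}=k/\nu$,
\[
\Ex\inn{\Pi}{D_E}=\frac{\nu-1}{\nu}\Bigl(k-\frac k\nu\Bigr)+\frac{k^2}{\nu^2}=|D_E|^2 .
\]
The Cauchy--Schwarz inequality gives $\Ex|\Ex[\Pi\mid E]|^2\ge|D_E|^2$, and therefore
\[
\sum_\phi\Var\Ex[\phi\mid E]\ge|D_E|^2-|\Sigma|^2=\frac{k(n-k)(\nu-1)^2}{n\nu^2}.\]
We may insert this lower bound in \eqref{stability}, because
\[
r'-\nu'=\frac{\nu(\nu-n-1)}{n(\nu-1)}\ge0 .
\]
Using also $p'-r'=\frac{\nu(n-k)}{nk}$ and $r'-1=\frac{\nu-n}n$, we arrive at
\[
(p'-1)\eta+\frac{k(n-k)}{n^2\nu}\Bigl[(2\nu-n-1)+(\nu-1)(\nu-n-1)-\nu(\nu-n)\Bigr]\le o(1).
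\]
The bracket is identically zero, so $\eta\to0$.
\end{proof}

It remains to turn approximate isotropy into information about $u$. The next lemma is a variant of Allard's constancy lemma \cite{Allard}. An exact statement of this kind for functions on the sphere was proved by Purnaras and Saroglou \cite{PS}. Let
\[
J(E,y)=P_E-\frac{yy^T}{1+|y|^2},\qquad Q_x=I+xx^T,\qquad w(x)=(1+|x|^2)^{k/2}.
\]
The subspace $L(E,y)$ is the orthogonal complement of $(y,-1)$ in $E\times\R$, and $H_x$ is that of $(x,-1)$ in $\R^{n+1}$. Hence $J(E,y)$ and $Q_x^{-1}$ are the upper left $n\times n$ blocks of $P_{L(E,y)}$ and $P_{H_x}$.

\begin{lemma}\label{rigidity}
Let $g\ge0$ be such that $u=u_g\in L^{p'}$, and put
\[
S(x)=\int g(E,P_Ex)\Bigl(J(E,P_Ex)-\frac knQ_x^{-1}\Bigr)dE .
\]
For every ball $\Omega\subset\R^n$ there is a constant $c_\Omega$, independent of $g$, such that
\[
\min_{t\in\R}\|wu-t\|_{L^{p'}(\Omega)}\le c_\Omega\|S\|_{p'} .
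\]
\end{lemma}

\begin{proof}
Fix $E$, $y\in E$ and $v\in\R^n$, and write $J=J(E,y)$. On the plane $y+E^\perp$ consider the vector field
\[
x\longmapsto v-Q_xJv=v-Jv-\inn y{Jv}\,x .
\]
It is tangent to the plane because $(I+yy^T)J=P_E$. Its divergence along the plane is $-(n-k)\inn y{Jv}=-(n-k)\inn x{Jv}$. As $v$ is arbitrary, integration by parts gives, for $\zeta\in C_c^\infty(\R^n)$,
\[
\int_{y+E^\perp}\bigl[(I-JQ_x)\nabla\zeta-(n-k)\zeta\,Jx\bigr]\,dx=0 .
\]
Multiply by $g(E,y)$ and integrate over $(E,y)$. Since $\int gJ\,dE=\frac knuQ_x^{-1}+S$ and $Q_x^{-1}x=x/(1+|x|^2)$, we get
\[
\frac{n-k}n\int u\Bigl[\nabla\zeta-\frac{k\zeta x}{1+|x|^2}\Bigr]dx=\int S\bigl[Q_x\nabla\zeta+(n-k)\zeta x\bigr]dx .
\]
For $\zeta=w\chi$ with $\chi\in C_c^\infty(\Omega)$, the bracket on the left equals $w\nabla\chi$. Thus $|\int wu\,\nabla\chi|$ is at most a constant times $\|S\|_{p'}\|\chi\|_{W^{1,p}}$, and \eqref{necas} completes the proof.
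\end{proof}

\begin{theorem}[Entropy analogue of the affine quermassintegral inequality]\label{main}
Let $1\le k\le n-1$ and $\nu\ge n+1$, and let $p,r$ be given by \eqref{exponents}. For every $f\ge0$ in $L^p(\R^n)$,
\begin{equation}\label{sharp}
\int_{G_{n,k}}\|f_E\|_r^\nu\,dE\le\frac{Z_n(\nu)^k}{Z_k(\nu)^n}\,\|f\|_p^\nu .
\end{equation}
In particular, \eqref{entropic} holds. There is equality if and only if, almost everywhere,
\[
f(x)=\lambda\,(1+|Tx+z|^2)^{-\frac{\nu-k}2}
\]
for some $\lambda\ge0$, $T\in GL_n(\R)$ and $z\in\R^n$. Moreover, if the ratio of the two sides of \eqref{sharp} tends to $1$ along a sequence of functions, then suitable multiples of affine images of these functions converge to $s$ in $L^p$.
\end{theorem}

\begin{proof}
Take any sequence with $\A(f_i)/\|f_i\|_p\to C$. By Lemma \ref{position} we may assume that each $f_i$ is balanced and that $\|f_i\|_p=1$. We keep the notation of Lemma \ref{second}, and we let $S_i$ be the matrix field of Lemma \ref{rigidity} for $g_{f_i}$.

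The matrices $S_i/u_i$, taken to be $0$ where $u_i=0$, are uniformly bounded. At the point $W_i$ they equal the upper left block of $\Ex[\Pi_i\mid W_i]-\frac knP_{H_{W_i}}$. So Lemma \ref{second} gives
\[
\int|S_i/u_i|^2\,u_i^{p'}\,dx\longrightarrow0 .
\]
Since $S_i/u_i$ is bounded and $\|u_i\|_{p'}\le C$, it follows that $\|S_i\|_{p'}\to0$. By Lemma \ref{rigidity}, on every ball $wu_i$ is within $o(1)$ of a constant in $L^{p'}$. These constants are bounded, and those of two nested balls differ by $o(1)$. Along a subsequence, therefore, $wu_i$ converges to a constant in $L^{p'}_{\rm loc}$. By Lemma \ref{second}, both $f_i^p$ and the density of $W_i$ then converge in $L^1_{\rm loc}$ to
\[
\mu\,\frac{(1+|x|^2)^{-\nu/2}}{Z_n(\nu)}
\]
for some $\mu\in[0,1]$.

We check that no mass is lost. The last diagonal entry of $P_{H_x}$ is $1-(1+|x|^2)^{-1}$, and that of $\Ex\Pi_i$ is $k/\nu$. Hence $\eta_i\to0$ implies
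\[
\Ex\frac1{1+|W_i|^2}\longrightarrow1-\frac n\nu .
\]
The integrand vanishes at infinity, so this limit also equals $\mu Z_n(\nu+2)/Z_n(\nu)=\mu(1-\frac n\nu)$. Thus $\mu=1$, and $f_i^p$ converges in $L^1(\R^n)$. Consequently $f_i\to s/\|s\|_p$ in $L^p$. The argument applies to every subsequence, so the whole sequence converges.

Since $C<\infty$, the functional $\A$ is continuous on $L^p$. Therefore $C=\A(s)/\|s\|_p=c(\nu)^{1/\nu}$. This proves \eqref{sharp} and the last assertion. If $f\ne0$ gives equality, the argument applied to a constant sequence shows that an affine image of $f$ is a multiple of $s$. The converse follows from Lemma \ref{position}.
\end{proof}

For one-dimensional marginals we can reach all finite orders $r>1$.

\begin{theorem}[Sharp Oberlin--Stein inequality]\label{radon}
Let $n\ge2$ and $k=1$. Then \eqref{sharp} and \eqref{entropic} hold for every $\nu>n$, and there is equality in \eqref{sharp} for $f=s$.
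\end{theorem}

\begin{proof}
By Theorem \ref{main} we may assume that $\varepsilon=\nu-n$ lies in $(0,1)$. We use the functionals $\D_\alpha$ defined in the appendix. Let $g\ge0$ with $\|g\|_*=1$, and write $g_\theta(t)=g(\R\theta,t\theta)$, so that $u_g(x)=\int g_\theta(\inn x\theta)\,d\sigma(\theta)$. For each $x$, the lower bound in \eqref{determinant} with $\alpha=\varepsilon$ gives
\[
\D_\varepsilon(1)\,u_g(x)^\nu\le\int\prod_{i=1}^ng_{\theta_i}(\inn x{\theta_i})^{\nu/n}\,|\det(\theta_1,\dots,\theta_n)|^{\varepsilon}\,d\sigma^{\otimes n}.
\]
Integrate over $x$, using the numbers $\inn x{\theta_i}$ as coordinates. Since $p'=\nu$ and $r'=\nu/n$, this yields
\[
\D_\varepsilon(1)\,\|u_g\|_{p'}^\nu\le\int\prod_{i=1}^n\|g_{\theta_i}\|_{r'}^{\nu/n}\,|\det(\theta_1,\dots,\theta_n)|^{\varepsilon-1}\,d\sigma^{\otimes n}=\D_{\varepsilon-1}(\varphi),
\]
where $\varphi(\theta)=\|g_\theta\|_{r'}^{\nu'}$ has integral $1$. Now $-1<\varepsilon-1<0$, so the upper bound in \eqref{determinant} gives $\D_{\varepsilon-1}(\varphi)\le\D_{\varepsilon-1}(1)$. By duality and \eqref{moments},
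\[
C^\nu\le\frac{\D_{\varepsilon-1}(1)}{\D_\varepsilon(1)}
=\frac{\Gamma(\frac{\nu-n}2)}{\Gamma(\frac\nu2)}\Bigl(\frac{\Gamma(\frac\nu2)}{\Gamma(\frac{\nu-1}2)}\Bigr)^n
=\frac{Z_n(\nu)}{Z_1(\nu)^n}.\qedhere
\]
\end{proof}

\begin{remark}\leavevmode
\begin{enumerate}
\item For $\nu>n+k$ the function $s$ is a multiple of a Student density. For smaller $\nu$ it is not integrable, but truncating it shows that the constant in \eqref{entropic} is still the best one.

\item Suppose that $X$ has a bounded density and finite second moments. We have $h_r\le h$, and as $\nu\to\infty$ we have $h_p(X)\to h(X)$ and $c(\nu)\to1$. So for the Shannon entropy $h$,
\[
\int_{G_{n,k}}e^{-nh(P_EX)}\,dE\le e^{-kh(X)} .
\]
For $k=n-1$ this is a Petty inequality for the quotient \eqref{quotient}: its norm in $L^{n/2}(\sigma)$, as a function of $\theta$, is at most $N(X)=e^{2h(X)/n}$.

\item The restriction $\nu\ge n+1$ in Theorem \ref{main} reflects a real obstacle. Let $k=n-1$, and let $f$ be the indicator of the $\delta$-neighborhood of a compact set that contains a unit segment in every direction. Then $\|f_E\|_r^r\ge\omega_{n-1}\delta^{n-1}$ for all $E$. So if \eqref{mixed} holds for all $\nu>n$, with any finite constants, then such sets have Minkowski dimension $n$.

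\item We have not classified the extremal functions in Theorem \ref{radon} for $\nu<n+1$.
\end{enumerate}
\end{remark}

Giving up affine invariance, we obtain the inequality conjectured in \cite{BL}.

\begin{corollary}\label{BLcor}
Let $1\le k\le n-1$ and $\nu\ge n+1$, so that $1<r\le n+1$. For every $f\ge0$ in $L^p(\R^n)$,
\[
\Bigl(\int_{G_{n,k}}\int_Ef_E(y)^r\,dy\,dE\Bigr)^{1/r}\le c(\nu)^{1/\nu}\|f\|_p,
\]
with equality for $f(x)=(1+|x|^2)^{-\frac{k}{2(p-1)}}$.
\end{corollary}

\begin{proof}
Since $r\le\nu$, Jensen's inequality bounds the left side by $\A(f)$. The given function is $s$, and $\|s_E\|_r$ does not depend on $E$.
\end{proof}

\section{Matrix inequalities}\label{matrixsec}

Let $X$ now be a random $n\times m$ matrix. Its marginal $P_EX$ takes values in the space $E^m$ of matrices whose columns lie in $E$. For $f\ge0$ on $\R^{n\times m}$ we accordingly put
\[
f_E(y)=\int_{(E^\perp)^m}f(y+z)\,dz,\qquad y\in E^m .
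\]
We also write $\Delta(x)=\det(I+x^Tx)$.

\begin{theorem}\label{matrix}
Let $1\le k\le n-1$ and $m\ge1$. Suppose that $\nu\ge n+m$, or that $k=1$ and $\nu>n+m-1$, and let $p,r$ be given by \eqref{exponents}. For every $f\ge0$ in $L^p(\R^{n\times m})$,
\[
\Bigl(\int_{G_{n,k}}\|f_E\|_r^{\nu/m}\,dE\Bigr)^m\le\prod_{i=0}^{m-1}c(\nu-i)\ \|f\|_p^\nu,
\]
with equality for $f=\Delta^{-(\nu-k)/2}$. If $f$ is the density of $X$, this reads
\[
\Bigl(\int_{G_{n,k}}e^{-\frac nmh_r(P_EX)}\,dE\Bigr)^m\le\prod_{i=0}^{m-1}c(\nu-i)\ e^{-kh_p(X)} .
\]
\end{theorem}

\begin{proof}
Equality for the given function is \eqref{studentratio}. We prove the inequality by induction on $m$, the case $m=1$ being Theorems \ref{main} and \ref{radon}. Let $m\ge2$ and $\|f\|_p=1$. Write $x=(x',x'')$, where $x''$ is the last column, and let $\rho(x')=\int f(x',x'')^p\,dx''$. This is a probability density. Define $\beta$ by
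\[
\|f(x',\cdot)_E\|_r=\rho(x')^{1/p}\,\beta(x',E),
\]
with $\beta=0$ where $\rho=0$. Theorem \ref{main}, applied for fixed $x'$, gives $\int\beta(x',E)^\nu\,dE\le c(\nu)$.

Let $p_1,r_1$ be the exponents \eqref{exponents} for the parameter $\nu-1$, and let $\psi=\rho^{1/p_1}$. We have
\[
\frac1p=\frac1\nu+\frac{\nu-1}{\nu}\cdot\frac1{p_1},\qquad
\frac1r=\frac1\nu+\frac{\nu-1}{\nu}\cdot\frac1{r_1},
\]
so that $\rho^{1/p}\beta=(\rho\beta^\nu)^{1/\nu}\psi^{(\nu-1)/\nu}$. We apply Minkowski's inequality in the last column, and then H\"older's inequality on $(E^\perp)^{m-1}$ and on $E^{m-1}$. This gives
\[
\|f_E\|_r\le\bigl\|\bigl(\rho^{1/p}\beta(\cdot,E)\bigr)_E\bigr\|_r
\le\Bigl(\int\rho(x')\beta(x',E)^\nu\,dx'\Bigr)^{1/\nu}\|\psi_E\|_{r_1}^{(\nu-1)/\nu}.
\]
Raise this to the power $\nu/m$ and integrate over $E$. H\"older's inequality with exponents $m$ and $\frac m{m-1}$ yields
\[
\Bigl(\int\|f_E\|_r^{\nu/m}\,dE\Bigr)^m\le c(\nu)\Bigl(\int\|\psi_E\|_{r_1}^{\frac{\nu-1}{m-1}}\,dE\Bigr)^{m-1}.
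\]
Since $\|\psi\|_{p_1}=1$, the induction hypothesis for $(m-1,\nu-1)$ finishes the proof.
\end{proof}

At the endpoint $\nu=n+m$ the theorem can be read on a flag manifold. For $j<k$ and a function $\varphi$ on $G_{n,j}$, let $R\varphi(F)$ be the average of $\varphi$ over the $j$-dimensional subspaces of $F\in G_{n,k}$. The following is inequality (3.17) of \cite{Rubin}, which is conjectural there for general $j$.

\begin{corollary}\label{flag}
For $1\le j<k\le n-1$ and every $\varphi\ge0$ on $G_{n,j}$, we have $\|R\varphi\|_{n/j}\le\|\varphi\|_{n/k}$.
\end{corollary}

\begin{proof}
To match the notation of Theorem \ref{matrix}, we rename $(j,k,n)$ as $(k,n,\nu)$, with $\nu=n+m$. Almost every flag $L\subset H$ in $\R^{n+m}$ of dimensions $k$ and $n$ has the form
\[
H=\{(v,x^Tv):v\in\R^n\},\qquad L=\{(v,y^Tv):v\in E\},\qquad y=P_Ex .
\]
Let the flag be uniformly distributed. Formula \eqref{jacobian}, applied to the shears of $\R^{n+m}$ that translate $x$, shows that $x$ has density $\Delta(x)^{-\nu/2}/Z_{n,m}$, where $Z_{d,m}=Z_{d,m}(\nu)$ is defined in \eqref{matrixstudent}. Given $x$, the subspace $(I+xx^T)^{1/2}E$ is uniform. So by \eqref{jacobian} again, $E$ has conditional density $\Delta(x)^{k/2}\Delta(y)^{-n/2}$. By \eqref{studentmarginal}, the pair $(E,y)$ then has density $\Delta(y)^{-\nu/2}/Z_{k,m}$.

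For $\chi\ge0$ put $f=\chi(H)\Delta(x)^{-(\nu-k)/2}$ and $g=\varphi(L)\Delta(y)^{-n/2}$. Then
\[
\|f\|_p=Z_{n,m}^{1-k/\nu}\|\chi\|_p,\qquad \|g\|_{r'}=Z_{k,m}^{n/\nu}\|\varphi\|_{r'} .
\]
As $\nu/m=r$, H\"older's inequality and Theorem \ref{matrix} give
\[
\int\chi\,R\varphi=\frac1{Z_{n,m}}\iint f_E\,g\le Z_{n,m}^{k/\nu-1}Z_{k,m}^{-n/\nu}\|f\|_p\|g\|_{r'}=\|\chi\|_p\|\varphi\|_{r'} .
\]
Hence $\|R\varphi\|_{\nu/k}\le\|\varphi\|_{\nu/n}$.
\end{proof}

This allows us to compare marginals of different dimensions. We state the result for entropy and for volume together.

\begin{corollary}[Entropy analogue of Maclaurin's inequality]
Let $\Phi(E)=e^{h(P_EX)}$, where $X$ is a random vector in $\R^n$ with finite entropy and finite second moments. Alternatively, let $\Phi(E)=|P_EK|/\omega_{\dim E}$, where $K$ is a convex body in $\R^n$. Then, for $\lambda>0$ and $1\le j<k\le n-1$,
\[
\Bigl(\int_{G_{n,k}}\Phi(F)^\lambda\,dF\Bigr)^{1/k}\le\Bigl(\int_{G_{n,j}}\Phi(E)^\lambda\,dE\Bigr)^{1/j}.
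\]
\end{corollary}

\begin{proof}
In both cases $\log\Phi$ is bounded, and $\frac jk\log\Phi(F)\le R(\log\Phi)(F)$. For entropy this is Han's inequality \cite{DCT}, averaged over the orthonormal bases of $F$. For volume it follows from Theorem \ref{MYthm} in $F$ and Jensen's inequality. Put $\varphi=\Phi^{\lambda k/n}$ on $G_{n,j}$. Jensen's inequality gives $\Phi(F)^{\lambda j/n}\le R\varphi(F)$, and Corollary \ref{flag} yields the claim.
\end{proof}

For Gaussian $X$ and $\lambda=2$ we recover Maclaurin's inequality for the eigenvalues of the covariance matrix. For convex bodies and $\lambda=1$ we recover Alexandrov's inequalities between intrinsic volumes.

\appendix
\section{Basic integral formulas and inequalities}

We gather here four standard facts used in the proofs.

\medskip
\emph{Student integrals.} Integrating over one column at a time gives, for $t>d+m-1$,
\begin{equation}\label{matrixstudent}
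Z_{d,m}(t):=\int_{\R^{d\times m}}\Delta(x)^{-t/2}\,dx=\prod_{i=0}^{m-1}Z_d(t-i).
\end{equation}
Let $\nu>n+m-1$ and $s=\Delta^{-(\nu-k)/2}$ on $\R^{n\times m}$. The substitution $z\mapsto z(I+y^Ty)^{1/2}$ and the identity $Z_n(t)=Z_k(t)Z_{n-k}(t-k)$ show that
\begin{equation}\label{studentmarginal}
s_E(y)=\frac{Z_{n,m}(\nu)}{Z_{k,m}(\nu)}\,\Delta(y)^{-\frac{\nu-n}2}.
\end{equation}
Consequently, for every $E$,
\begin{equation}\label{studentratio}
\frac{\|s_E\|_r^\nu}{\|s\|_p^\nu}=\frac{Z_{n,m}(\nu)^k}{Z_{k,m}(\nu)^n}=\prod_{i=0}^{m-1}c(\nu-i).
\end{equation}

\medskip
\emph{Linear maps on the Grassmannian.} Let $T\in GL_n(\R)$, and let $\tau(E)$ be the Jacobian of the restriction of $T$ to $E$. The tangent space of $G_{n,k}$ at $E$ is $\mathrm{Hom}(E,\R^n/E)$. So the map $E\mapsto TE$ has Jacobian $\tau^{-(n-k)}(|\det T|/\tau)^k$, that is,
\begin{equation}\label{jacobian}
\int_{G_{n,k}}\varphi(TE)\,\frac{|\det T|^k}{\tau(E)^n}\,dE=\int_{G_{n,k}}\varphi(E)\,dE .
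\end{equation}

\medskip
\emph{Ne\v{c}as' inequality.} Let $\Omega$ be a ball and $1<p<\infty$. By Bogovski\u{\i}'s theorem \cite[Theorem III.3.1]{Galdi}, every $\xi\in L^p(\Omega)$ with mean zero is the divergence of a vector field in $W_0^{1,p}(\Omega)$ whose norm is at most a constant times $\|\xi\|_p$. By duality, every $v\in L^{p'}(\Omega)$ satisfies
\begin{equation}\label{necas}
\min_{t\in\R}\|v-t\|_{L^{p'}(\Omega)}\le c_{\Omega,p}\sup\Bigl\{\Bigl|\int v\nabla\chi\Bigr|:\chi\in C_c^\infty(\Omega),\ \|\chi\|_{W^{1,p}}\le1\Bigr\}.
\end{equation}

\medskip
\emph{Random determinants.} For $\alpha>-1$ and $\varphi\ge0$ on $S^{n-1}$, let
\[
\D_\alpha(\varphi)=\int\prod_{i=1}^n\varphi(\theta_i)^{\frac{n+\alpha}n}\,|\det(\theta_1,\dots,\theta_n)|^\alpha\,d\sigma^{\otimes n}.
\]
Then
\begin{equation}\label{determinant}
\begin{aligned}
\D_\alpha(\varphi)&\ge\D_\alpha(1)\Bigl(\int\varphi\,d\sigma\Bigr)^{n+\alpha}&&\text{if }\alpha>0,\\
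\D_\alpha(\varphi)&\le\D_\alpha(1)\Bigl(\int\varphi\,d\sigma\Bigr)^{n+\alpha}&&\text{if }-1<\alpha<0 .
\end{aligned}
\end{equation}
These are forms of Busemann's random simplex inequality \cite{Busemann}; see \cite{Valdimarsson} for negative exponents. We recall the argument.

By truncation we may assume that $\varphi$ is bounded. Let $K$ be the star-shaped set with radial function $\varphi^{1/n}$. In polar coordinates, $|K|=\omega_n\int\varphi\,d\sigma$, and $\D_\alpha(\varphi)$ is a fixed multiple of $\int_{K^n}|\det(x_1,\dots,x_n)|^\alpha$. Fix a direction, and fix the components of the $x_i$ orthogonal to it. The determinant is then a linear function of the $n$ remaining components. So the Brascamp--Lieb--Luttinger inequality \cite{BLL} shows that Steiner symmetrization of $K$ does not decrease
\[
\bigl|\{(x_1,\dots,x_n)\in K^n:|\det(x_1,\dots,x_n)|<t\}\bigr|
\]
for any $t>0$. A suitable sequence of Steiner symmetrals converges in measure to the centered ball of the same volume, which therefore maximizes this quantity. Integration over $t$ gives \eqref{determinant}.

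Finally, the Gram--Schmidt decomposition of a Gaussian matrix gives
\begin{equation}\label{moments}
\D_\alpha(1)=\prod_{i=1}^n\frac{\Gamma(\frac{i+\alpha}2)\,\Gamma(\frac n2)}{\Gamma(\frac i2)\,\Gamma(\frac{n+\alpha}2)} .
\end{equation}

\end{document}
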